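# Estimating the Noise Level of an Imperfectly Observed Gibbs Field: Redundant Equations and a Lower Bound for the EM Gibbsian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the EM Gibbsian algorithm, on periodic lattices and with exact E-steps, when the noise level is unknown. For the Ising chain with Bernoulli noise, and for Gaussian Markov fields with white noise in any dimension, the equation for the noise level follows from the other equations, whatever the data. The algorithm is then inconsistent from almost every starting point near the true parameter; we prove this at high temperature for the chain and at weak noise for Gaussian fields. For the nearest neighbor Ising field in dimension $d\ge2$, we give a sharp high temperature lower bound on the variance of all regular estimators defined by single site equations. At fixed flip probability $p$, their efficiency is at most $(c_d+o(1))(1-2p)^4\beta^2$ as $\beta\to0$, where $c_2=8/5$. The EM Gibbsian estimator attains this bound.

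## 1 Introduction.

The likelihood of a Markov random field seen through noise can seldom be maximized directly. Chalmond's EM Gibbsian (EMG) algorithm [5] avoids the partition function by using Besag's pseudo likelihood [3] in the M-step of the EM algorithm. See [12] for related procedures and [16, section 18.3.3] for a recent account.

The asymptotic theory is due to Younes [15]. Under a Dobrushin condition, he attaches two matrices $W_1,W_2$ to the true parameter. He proves that the estimator is locally consistent if $W_1-W_2$ is invertible, and that the algorithm converges locally if $W_1^{-1}W_2$ has spectral radius less than 1. He remarks that both conditions hold for weak enough noise. Uehara, Matsuda and Kim [14] reach conditions of the same form for independent data with a score matching M-step. The efficiency of pseudo likelihood has been studied for complete data in [4] and [7], but we know of no corresponding result for the EMG estimator.

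We show that this theory meets a structural limit when the noise level is one of the unknowns. The reason is that the score for the noise level is itself an equation of pseudo likelihood type. This has three consequences.

1) For the Ising chain and for Gaussian Markov fields, the algorithm has one equation too few, at every temperature and noise level (propositions 2 and 3). So the weak noise remark of [15] does not extend to an unknown noise level.

2) For the chain at high temperature, and for Gaussian fields with weak noise, the algorithm converges from all starting points near the true parameter. From almost all of them, it is inconsistent (proposition 5).

3) For the Ising field with Bernoulli noise in dimension $d\ge2$, the model of the first experiment in [15], both of Younes' conditions hold at small $\beta\neq0$. However, at fixed noise level and as $\beta\to0$, every regular system of single site equations needs at least of the order of $\beta^{-6}$ sites for a given relative accuracy in the normal approximation. Maximum likelihood needs $\beta^{-4}$. We find the exact constants (proposition 4).

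Section 2 gives the models, section 3 the redundant cases, section 4 the lower bound, and section 5 the limit of the algorithm.

## 2 Model.

We work on the torus $D=(\mathbf Z/n\mathbf Z)^d$ with $n$ large, and the data are drawn from the model on $D$. Limits are taken as $n\to\infty$, in probability when they are random. The hidden field is $X$, the observation is $Y$, the law of $Y$ is $\psi_\theta$, and the true parameter is $\theta_*$. As in the analysis of [15], conditional expectations are computed exactly.

### 2.1 Ising field with Bernoulli noise.

Here $x\in\{-1,1\}^D$ has law $\pi_\beta\propto e^{\beta H}$, where $H=\sum_{\langle st\rangle}x_sx_t$ is the sum over nearest neighbor pairs. Put $v_s=\sum_{t\sim s}x_t$, so that the conditional mean of $X_s$ given the other sites is $\tanh\beta v_s$.

Each spin is flipped independently with probability $p\in(0,1/2)$. With $\epsilon=1-2p$ we have $P(y|x)=\prod_s(1+\epsilon x_sy_s)/2$. The parameter is $\theta=(\beta,\epsilon)$.

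Let $g$ be a function of the $2d$ neighbors of a site, and let $g_s$ be its value at $s$. Define

$$S_g=\sum_s g_s\,(x_s-\tanh\beta v_s). \tag{1}$$

Then $E_\theta S_g=0$. We call $E_\theta[S_g|y]=0$ a *single site equation*. Every function of a site and its neighbors whose conditional mean given the neighbors vanishes has the form $g_s(x_s-\tanh\beta v_s)$; see [2] for such equations with complete data. Pseudo likelihood corresponds to $g=v$, and we write $M=S_v$. Ratio matching [9] corresponds to $g=v/\cosh^2\beta v$, and minimum probability flow [13] to $g=v\cosh\beta v$.

One EMG step $\eta_D:(\beta,\epsilon)\mapsto(\beta',\epsilon')$ is defined by

$$E_\theta\Big[\sum_s v_s(X_s-\tanh\beta'v_s)\Big|y\Big]=0,\qquad \epsilon'=\frac1{|D|}\sum_s y_sE_\theta[X_s|y]. \tag{2}$$

The first equation has a unique solution, since its left side decreases strictly and changes sign. For $z=\pm1$ we have $z/(1+\epsilon z)=(z-\epsilon)/(1-\epsilon^2)$, so that $\epsilon'-\epsilon=(1-\epsilon^2)|D|^{-1}\partial_\epsilon\log\psi_\theta(y)$. The fixed points are therefore the solutions of

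$$E_\theta[M|y]=0,\qquad \partial_\epsilon\log\psi_\theta(y)=0. \tag{3}$$

### 2.2 Gaussian field with white noise.

Fix a finite symmetric subset of $\mathbf Z^d$ containing 0. Let $\mathcal A$ be the space of real even trigonometric polynomials $q(\omega)=\sum_tq_te^{i\langle t,\omega\rangle}$ with coefficients supported in this set. For $q>0$, the field $X$ is centered Gaussian with precision matrix $Q_{st}=q_{s-t}$. We observe $X$ plus Gaussian white noise of variance $\tau>0$, and $\theta=(q,\tau)$.

Up to a constant, the log pseudo likelihood is the concave function

$$\ell(q)=\tfrac12|D|\log q_0-|Qx|^2/(2q_0).$$

In one EMG step, $q'$ maximizes $E_\theta[\ell(q')|y]$ over $q'\in\mathcal A$ with $q_0'>0$, and

$$\tau'=|D|^{-1}E_\theta\big[|y-X|^2\,\big|\,y\big]=\tau+2\tau^2|D|^{-1}\partial_\tau\log\psi_\theta(y). \tag{4}$$

### 2.3 The matrices $W_1$ and $W_2$.

In both models, the pseudo likelihood of $(X,Y)$ is that of $X$ multiplied by $P(y|x)$. So these are the algorithms of [15, section 3.3.3].

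Let $\phi(\theta_1,\theta_2)$ be the gradient of this joint log pseudo likelihood at $\theta_2$, averaged under $E_{\theta_1}[\,\cdot\,|y]$. Then $W_1$ and $W_2$ are the limits of the expectations of $-|D|^{-1}\partial\phi/\partial\theta_2$ and $|D|^{-1}\partial\phi/\partial\theta_1$ at $(\theta_*,\theta_*)$. The limiting Jacobian of the algorithm at $\theta_*$ is $W_1^{-1}W_2$.

## 3 Cases in which the noise equation is redundant.

### 3.1 The noise score.

The next identities are the forward equations of the two noise semigroups, and in that form they are classical. Lyu [11] used the second to interpret score matching. What matters here is that their right sides have the form of an M-step.

**Proposition 1** *a) In the Ising model, for any $d$,*

$$\epsilon\,\partial_\epsilon\log\psi_\theta(y)=E_\theta[N|y],\qquad\text{where }N=S_g\text{ with }g=\tfrac12\sinh2\beta v. \tag{5}$$

*b) Let $X$ have a $C^2$ density $\pi=e^{-U}$ on $\mathbf R^D$, with integrable derivatives up to order two. If it is observed in Gaussian white noise of variance $\tau$, then*

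$$2\,\partial_\tau\log\psi(y)=E\big[\,|\nabla U|^2-\Delta U\,\big|\,y\big]. \tag{6}$$

To prove a), let $x^s$ be $x$ flipped at $s$. We have $\epsilon\,\partial_\epsilon P(y|x)=\frac12\sum_s[P(y|x)-P(y|x^s)]$. Changing variables in the second term gives

$$\epsilon\,\partial_\epsilon\psi_\theta(y)=\frac12\sum_x\pi_\beta(x)P(y|x)\sum_s\big(1-e^{-2\beta x_sv_s}\big).$$

It remains to note that $1-e^{-2zu}=(z-\tanh u)\sinh2u$ for $z=\pm1$.

For b), the heat equation gives $2\partial_\tau\psi=\Delta\psi$. This is the convolution of the noise density with $\Delta\pi=(|\nabla U|^2-\Delta U)\pi$. $\diamond$

### 3.2 The Ising chain.

For $d=1$ we have $E[Y_0Y_k]\to\epsilon^2\tanh^k\beta$. So when $\beta\ne0$, both parameters can be estimated from the correlations at lags 1 and 2. The EMG equations do not determine them.

**Proposition 2** *Let $d=1$, let $y$ be any configuration, and put $\bar y=n^{-1}\sum_s y_s$.*

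*a) For $\beta\neq0$, the two equations (3) are equivalent.*

*b) If $\sum_sy_sy_{s+1}>0$, then for every $\epsilon\in(|\bar y|,1)$ there is a $\beta>0$ such that $(\beta,\epsilon)$ is a fixed point of the algorithm.*

Since $v_s\in\{-2,0,2\}$, we have $N=\frac14\sinh(4\beta)M$. Thus a) follows from (5).

For b), note that $E_\theta[M|y]=2\epsilon^2\sum_s y_sy_{s+1}>0$ at $\beta=0$. As $\beta\to\infty$, the polynomial $\epsilon\mapsto\psi_\theta(y)$ tends to the average of the two products $\prod_s(1\pm\epsilon y_s)/2$. Their logarithmic derivatives are $n(\pm\bar y-\epsilon)/(1-\epsilon^2)<0$. By (5), $E_\theta[M|y]<0$ for large $\beta$. It therefore vanishes at some $\beta>0$, and a) applies. $\diamond$

If $\beta_*>0$, then $\bar Y\to0$ and $n^{-1}\sum_s Y_sY_{s+1}\to\epsilon_*^2\tanh\beta_*>0$. So any prescribed noise level belongs to a fixed point with probability tending to one. Moreover, the two components of $\phi(\theta,\theta)$ are proportional and have mean zero at $\theta_*$. Hence $W_1-W_2$ is singular, however weak the noise.

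### 3.3 Gaussian fields.

This model is identifiable when $q$ is not constant. Indeed, if $1/q+c=1/\tilde q$ with $c\ne0$, then $(1+cq)(1-c\tilde q)=1$. A real trigonometric polynomial whose inverse is also a trigonometric polynomial must be constant.

**Proposition 3** *Consider the Gaussian model, in any dimension and with any neighborhood system.*

*a) For every $y$, if an EMG step leaves $q$ unchanged, it leaves $\tau$ unchanged.*

*b) For every $\theta_*$ there is an open interval containing $\tau_*$ on which, with probability tending to one, an analytic curve $\tau\mapsto(q_D(\tau),\tau)$ consists of fixed points. These curves converge to a curve through $\theta_*$.*

We have $\frac d{dc}\ell(cq)|_{c=1}=(|D|q_0-|Qx|^2)/(2q_0)$. So (6) reads

$$\partial_\tau\log\psi_\theta(y)=-q_0\,E_\theta\Big[\frac d{dc}\ell(cq)\Big|_{c=1}\,\Big|\,y\Big].$$

The right side vanishes if $q'=q$, and a) follows from (4).

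For b), let $\oint$ be the average over the Fourier frequencies of $D$, and let $P(\omega)$ be the periodogram of $y$. The conditional mean of the periodogram of $X$ is

$$J=\frac{P}{(1+\tau q)^2}+\frac{\tau}{1+\tau q}=\frac1q+r,\qquad\text{where } r=\frac{P-1/q-\tau}{(1+\tau q)^2}.$$

Therefore

$$|D|^{-1}E_\theta[\ell(q')|y]=\tfrac12\log q_0'-\frac1{2q_0'}\oint q'^2J. \tag{7}$$

The derivative of (7) at $q'=q$ in the direction $a\in\mathcal A$ is $-q_0^{-1}\oint(a-a_0q/2q_0)\,q\,r$. The map $a\mapsto a-a_0q/2q_0$ is a bijection of $\mathcal A$. By a), the fixed points are thus the solutions of

$$\oint a\,q\,r=0\quad\text{for all }a\in\mathcal A. \tag{8}$$

The ordinates $P(\omega)$ have mean $1/q_*+\tau_*$ and bounded variances. They are independent apart from the symmetry $\omega\to-\omega$. So the averages in (7) and (8) converge to the corresponding integrals, with $P$ replaced by $1/q_*+\tau_*$. They are holomorphic in $\theta$ on a complex neighborhood of $\theta_*$, and the convergence is uniform there because $\oint P$ is bounded in probability.

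The limit of (8) vanishes at $\theta_*$. Its derivative in $q$ at that point is the positive definite form

$$(a,b)\mapsto\int\frac{ab}{q_*(1+\tau_*q_*)^2}\,\frac{d\omega}{(2\pi)^d}.$$

The implicit function theorem gives b). $\diamond$

### 3.4 The variational M-step.

For continuous states one may replace pseudo likelihood by the variational estimator of [1] with gradient vector fields, that is, by score matching [8]. Suppose that $U=\sum_j\alpha_jH_j$ up to a constant, and that $\tau$ is updated by (4). The EM version, formed as in [14], has the fixed point equations

$$E_\theta[\nabla H_j\cdot\nabla U-\Delta H_j\,|\,y]=0\ \text{ for all } j,\qquad \partial_\tau\log\psi_\theta(y)=0.$$

Multiply the $j$-th equation by $\alpha_j$ and add. By (6), the result is the last equation. So the redundancy holds for every such family that satisfies the hypothesis of proposition 1 b) and for which these expectations exist.

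## 4 A lower bound for single site equations.

We return to the Ising model. Subsection 4.1 collects standard high temperature facts in the form we need.

### 4.1 Asymptotics at high temperature.

A potential $\chi=(\chi_A)$ is a family of complex functions indexed by the nonempty connected subsets of $D$, with $\chi_A$ depending on the coordinates in $A$. Put $\|\chi\|_r=\sup_Ae^{r|A|}\sup|\chi_A|$. Choose $c_0=c_0(d)$ such that $\sum_{A\ni s}e^{-c_0|A|}\le1$ for all $D$, and let $c=c_0+3$.

**Lemma 1** *Let $\nu$ be a product of complex measures $\nu_s$ on $\{-1,1\}$, each of mass 1 and total variation at most 2. If $r\ge0$ and $\|\chi\|_{r+c}\le1/2$, then*

$$\int\exp\Big(\sum_A\chi_A\Big)d\nu=\exp\sum_A\xi_A,\qquad \|\xi\|_r\le2\|\chi\|_{r+c}.$$

*Here $\xi_A$ is a holomorphic function of the $\nu_s$ with $s\in A$ and the $\chi_B$ with $B\subset A$ only.*

Expand $\prod_B(1+(e^{\chi_B}-1))$, and group the chosen sets into components connected by overlaps. The integral becomes a sum, over families of disjoint connected sets $A$, of products of weights $w(A)$.

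Put $\delta=2\|\chi\|_{r+c}\le1$ and $z_B=(2e^{r+1})^{|B|}\sup|e^{\chi_B}-1|$. Then $\sum_{B\ni s}2^{|B|}z_B\le\delta$. Let $t_k$ be the maximum over $s$ of the sum of $\prod z_B$ over the overlap-connected families of at most $k$ sets that cover $s$. Removing one set containing $s$ gives

$$t_{k+1}\le\max_s\sum_{B\ni s}z_B(1+t_k)^{|B|},$$

so $t_k\le\delta$ by induction. Hence $\sum_{A\ni s}|w(A)|e^{(r+1)|A|}\le\delta$.

We now use the theorem of Kotecký and Preiss [10]. Its hypothesis is that, for two nonnegative functions $a,b$ and all $A$,

$$\sum_{A'\cap A\ne\emptyset}|w(A')|e^{a(A')+b(A')}\le a(A).$$

Its conclusion is that the sum over disjoint families equals $\exp\sum_{\mathcal C}\Phi(\mathcal C)$, where $\mathcal C$ runs over overlap-connected families, $\Phi(\mathcal C)$ is holomorphic in the weights of the members of $\mathcal C$, and

$$\sum_{\mathcal C\text{ meeting }A}|\Phi(\mathcal C)|\exp\sum_{A'\in\mathcal C}b(A')\le a(A).$$

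Take $a(A)=\delta|A|$ and $b(A)=r|A|$. Let $\xi_A$ be the sum of $\Phi(\mathcal C)$ over the families with union $A$, and apply the last bound to a singleton. $\diamond$

Let $\mathcal F$ be the finite dimensional space of functions $F$ obtained by summing all the translates of a function of the spins in $[-2,2]^d$. Write $\bar F(\theta,y)=E_\theta[F|y]$.

**Lemma 2** *There is a $\beta_0(d)>0$ such that the following hold for $|\beta_*|<\beta_0$ and $F,G\in\mathcal F$.*

*a) The function $|D|^{-1}\bar F(\theta,Y)$ is holomorphic on $\{|\beta|<\beta_0,\ |\epsilon|<3/2\}$ and bounded uniformly in $D$ and $Y$. It converges locally uniformly to a deterministic function.*

*b) The limit $\langle F,G\rangle=\lim|D|^{-1}\mathrm{cov}(\bar F(\theta_*,Y),\bar G(\theta_*,Y))$ exists and is analytic in $\beta_*$. Its Taylor coefficients are the limits of those on $D$.*

*c) The centered variables $|D|^{-1/2}\bar F(\theta_*,Y)$ are jointly asymptotically normal, with covariance $\langle\cdot,\cdot\rangle$.*

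Apply lemma 1 with $\nu_s(x)=(1+\epsilon xy_s)/2$, with the potential of $\beta H+aF$, and with $r=c+c_0+1$. For small complex $\beta$ and $a$, this gives functions $\xi_A$ of $y_A$ with $\|\xi\|_r\le1/4$. At $a=0$ we have

$$\psi_\theta\propto\exp\sum_A\xi_A,\qquad \bar F=\sum_A\partial_a\xi_A.$$

By Cauchy's estimate, $\partial_a\xi$ has bounded norm $\|\cdot\|_r$. This gives the holomorphy and the bound in a).

Apply lemma 1 again, this time to the uniform measure on $y$. It shows that, for small $t_i$,

$$|D|^{-1}\log E_{\theta_*}\exp\sum_it_i\bar F_i(\theta_i,Y)$$

is a bounded holomorphic function of $(t_i)$, $(\theta_i)$ and $\theta_*$. It converges uniformly as $n\to\infty$. Indeed, the terms with $|A|<n$ are the same as on $\mathbf Z^d$, and the others contribute $O(e^{-n})$.

Thus all joint cumulants divided by $|D|$ converge, which proves b) and c). Chebyshev's inequality gives pointwise convergence in a), and equicontinuity makes it locally uniform. $\diamond$

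From now on in this section, $(\beta,\epsilon)$ is the true parameter. We use the coordinates $(\beta,\log\epsilon)$, in which the two scores are $\bar H-E H$ and $\bar N$, by (5).

Consider a system $E_\theta[G_i|y]=0$, $i=1,2$, where $G_i\in\mathcal F$ is $C^1$ in $\theta$ and $E_\theta G_i=0$. Differentiating this last identity shows that the Jacobian of the system, divided by $|D|$, tends to $-\Gamma$, where

$$\Gamma=\begin{pmatrix}\langle G_1,H\rangle&\langle G_1,N\rangle\\ \langle G_2,H\rangle&\langle G_2,N\rangle\end{pmatrix}.$$

We call the system *regular* if $\Gamma$ is invertible. For the EMG system $(M,N)$ we have $\Gamma=W_1-W_2$, so this is Younes' first condition.

By lemma 2 and the inverse mapping theorem, a regular system has, with probability tending to one, a unique root in a fixed neighborhood of the true parameter, and this root is consistent. A Taylor expansion shows that it is asymptotically normal at rate $|D|^{1/2}$, with covariance

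$$\big(\langle V_i,V_j\rangle\big)_{i,j},\qquad\text{where } (V_1,V_2)^T=\Gamma^{-1}(G_1,G_2)^T. \tag{9}$$

The same holds for the likelihood equations $(H-E_\theta H,\,N)$, since $|D|^{-1}E_\theta H$ is covered by lemma 2 a) with $\epsilon=0$.

### 4.2 The bound.

Let $\sigma_\beta^2$ and $\sigma_\epsilon^2$ be the asymptotic variances of $|D|^{1/2}(\hat\beta-\beta)/(2\beta)$ and $|D|^{1/2}(\hat\epsilon-\epsilon)/\epsilon$. Put

$$I_0=4d(4d-3)\,\epsilon^4\beta^4,\qquad I_1=16\binom{2d}{3}\epsilon^8\beta^6.$$

A *single site system* is a pair $(S_{g_1},S_{g_2})$, where $g_1,g_2$ may depend on $\theta$ in any $C^1$ way. By (5), this class contains every single site M-step combined with the usual noise update. It also contains all weighted combinations of several single site equations.

For comparison, let $N^\circ$ be given by (1) with $g_s=\sum_{t\sim s}(v_t-x_s)$. This $g_s$ does not depend on $x_s$, so $E_\theta N^\circ=0$, but it involves the second neighbors of $s$.

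**Proposition 4** *Fix $d$ and $\epsilon\in(0,1)$, and let $\beta\ne0$ be small enough. The threshold on $\beta$ and all error terms depend only on $d$ and $\epsilon$.*

*a) If $d=1$, no single site system is regular. If $d\ge2$, every regular single site system satisfies*

$$\min(\sigma_\beta^2,\sigma_\epsilon^2)\ \ge\ (1-O(|\beta|))/I_1.$$

*b) If $d\ge2$, the EMG system is regular, and both its variances are $(1+O(\beta))/I_1$. The eigenvalues of $W_1^{-1}W_2$ are*

$$1-\epsilon^4+O(\beta)\qquad\text{and}\qquad1-\epsilon^{-2}(1-\epsilon^2)I_1\,(1+O(\beta)).$$

*c) For every $d$, the likelihood equations and the system $(M,N^\circ)$ are regular, and for each of them both variances are $(1+O(\beta))/I_0$.*

The best efficiency of a single site system is therefore asymptotic to

$$\frac{I_1}{I_0}=\frac{8(d-1)(2d-1)}{3(4d-3)}\,(1-2p)^4\beta^2,$$

which is $\frac85(1-2p)^4\beta^2$ in the plane.

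The proof looks for the combination of the two scores that single site equations hardly detect. We write $\|F\|^2=\langle F,F\rangle$, and a subscript 0 indicates the value of this form at $\beta=0$. For elements of $\mathcal F$, the symbol $O(\beta^k)$ refers to the local function being summed.

*Step 1: a first order formula.* Let $E_0$ be expectation under the uniform law. Let $T$ be the operator that multiplies each monomial of degree $k$ by $\epsilon^k$, and let $\rho=2^{|D|}\pi_\beta=1+\beta H+O(\beta^2)$ on a fixed $D$. Then $\bar F=T(F\rho)/T\rho$ and $\psi_\theta=2^{-|D|}T\rho$. Consequently

$$E[\bar F\bar G]=E_0\big[T(F\rho)\,T(G\rho)/T\rho\big].$$

Let $F,G$ be independent of $\beta$ and homogeneous of degrees $k,l\ge1$. Their means are $O(\beta)$. Expanding and using lemma 2 b), we get

$$\langle F,G\rangle=\epsilon^{k+l}\frac{E_0[FG]}{|D|}+\beta\big(\epsilon^{2k}+\epsilon^{2l}-\epsilon^{k+l+2}\big)\frac{E_0[FGH]}{|D|}+O(\beta^2). \tag{10}$$

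The two ratios do not depend on $n$ for large $n$.

Let $e_s$ be the sum of all products of three distinct neighbors of $s$, and define

$$R=\sum_s(v_s^2-2d),\qquad C=\sum_sx_se_s.$$

The functions $H,R,C$ have no monomial in common, so they are orthogonal at $\beta=0$. Per site, $R$ has $d$ collinear pairs with coefficient 2 and $d(d-1)$ diagonal pairs with coefficient 4. Hence

$$\|H\|_0^2=d\epsilon^4,\qquad\|R\|_0^2=4d(4d-3)\epsilon^4,\qquad\|C\|_0^2=\binom{2d}3\epsilon^8.$$

Thus $I_0=\beta^4\|R\|_0^2$ and $I_1=16\beta^6\|C\|_0^2$.

*Step 2: the critical direction.* We have $M=2H+O(\beta)$ and

$$N=\sum_s\big(\tfrac12x_s\sinh2\beta v_s-\sinh^2\beta v_s\big).$$

Using $v_s^3=6e_s+(6d-2)v_s$, we obtain, up to an additive constant,

$$N=2\beta H-\beta^2R+\beta^3\big(4C+\tfrac43(6d-2)H\big)+O(\beta^4).$$

Put $\lambda=\langle M,N\rangle/\langle M,H\rangle$ and $Z=N-\lambda H$, so that $\langle M,Z\rangle=0$. Since $\langle M,R\rangle=O(\beta)$, we have $\lambda=2\beta+O(\beta^3)$. Therefore, for a bounded scalar $b=b(\beta)$,

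$$Z=-\beta^2R+\beta^3(4C+bH)+O(\beta^4). \tag{11}$$

*Step 3: a cancellation.* Let $h$ be a product of an odd number $m\ge3$ of neighbors, and put $C_h=\sum_sx_sh_s$. We claim that

$$\langle S_h,R\rangle=O(\beta^2). \tag{12}$$

We have $S_h=C_h-\beta\sum_sh_sv_s+O(\beta^3)$. The term of order zero in (12) vanishes, because $C_h$ and $R$ have different degrees. By (10), the coefficient of $\beta$ is

$$\big(\epsilon^{2m+2}+\epsilon^4-\epsilon^{m+5}\big)E_0[x_0h_0RH]-\epsilon^4E_0[h_0v_0R].$$

If $m\ge5$, both expectations vanish by comparison of degrees. If $m=3$, the first bracket equals $\epsilon^4$, and it suffices to show that the two expectations are equal.

Write $H=x_0v_0+H'$, where $H'$ contains the edges that avoid 0. A nonzero term in $E_0[x_0h_0RH']$ would split the four sites of $x_0h_0$ into a pair from $R$ and an edge from $H'$. That edge would join two neighbors of 0, which is impossible. So $E_0[x_0h_0RH]=E_0[h_0v_0R]$, and (12) follows.

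We also have $\langle S_h,H\rangle=O(\beta)$. By (11) and linearity, for every combination $h$ of such products, with coefficient vector of norm $|h|$,

$$\langle S_h,Z\rangle=4\beta^3\langle C_h,C\rangle_0+O(\beta^4)|h|. \tag{13}$$

*Step 4: proof of a).* Let $g$ be arbitrary. The global spin flip and the lattice symmetries fixing 0 preserve the form $\langle\cdot,\cdot\rangle$ and the function $Z$. They map $S_g$ to functions of the same kind. Averaging over them leaves $\langle S_g,Z\rangle$ unchanged and does not increase $\|S_g\|$. We may therefore assume that $g=av+h$, with $h$ as in (13). Then $\langle S_g,Z\rangle=\langle S_h,Z\rangle$.

If $d=1$, then $h=0$. Thus $\Gamma(-\lambda,1)^T=0$ for every single site system, and none is regular.

Let $d\ge2$. A monomial of $C_h$ determines its center, which is its only site adjacent to all the others. Writing $h=\sum_Bh_B\prod_{t\in B}x_t$, we get

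$$\|2aH+C_h\|_0^2=4d\epsilon^4a^2+\sum_B\epsilon^{2|B|+2}h_B^2.$$

This form is positive definite in $(a,h)$. Hence $\|S_g\|^2\ge(1-O(|\beta|))\|C_h\|_0^2$, uniformly in $g$. Together with (13) and the Cauchy–Schwarz inequality, this yields

$$\langle S_g,Z\rangle^2\le(1+O(|\beta|))\,I_1\,\|S_g\|^2\qquad\text{for all }g. \tag{14}$$

For a regular single site system, $V_1$ and $V_2$ in (9) are of the form $S_g$. By their definition, $\langle V_1,Z\rangle=-\lambda$ and $\langle V_2,Z\rangle=1$. Since $\sigma_\beta^2=\|V_1\|^2/4\beta^2$ and $\sigma_\epsilon^2=\|V_2\|^2$, (14) proves a).

*Step 5: proof of b) and c).* For a system $(M,G)$ we have $\det\Gamma=\langle M,H\rangle\langle G,Z\rangle$. When this is not zero,

$$V_2=\frac1{\langle G,Z\rangle}\Big(G-\frac{\langle G,H\rangle}{\langle M,H\rangle}M\Big),\qquad V_1=\frac M{\langle M,H\rangle}-\lambda V_2. \tag{15}$$

The second formula shows that $\sigma_\beta=\sigma_\epsilon(1+O(\beta))$ whenever $\sigma_\epsilon$ is at least of order $\beta^{-2}$. So it is enough to compute $\sigma_\epsilon$.

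For EMG, write $\frac12\sinh2\beta v=\kappa v+\beta^3h$, where $\kappa$ is a scalar and $h=4e+O(\beta^2)$ is as in (13). Then $N=\kappa M+\beta^3S_h$, and we may take $G=S_h=4C+O(\beta)$. By (13), $\langle G,Z\rangle=16\beta^3\|C\|_0^2(1+O(\beta))$. Since $\langle G,H\rangle=O(\beta)$, (15) gives $\sigma_\epsilon^2=(1+O(\beta))/I_1$.

We also obtain $\langle N,Z\rangle=I_1(1+O(\beta))$. The matrix $W_1$ is diagonal, with entries $E[v_0^2/\cosh^2\beta v_0]=2d+O(\beta)$ and $\epsilon^2/(1-\epsilon^2)$. So the matrix $W_1^{-1}(W_1-W_2)$ has

$$\text{trace}=\epsilon^4+O(\beta),\qquad\det=\epsilon^2(1-\epsilon^2)\langle N,Z\rangle(1+O(\beta)). \tag{16}$$

This gives the eigenvalues in b). Formula (16) also holds for $d=1$, where $\langle N,Z\rangle=0$.

For $G=N^\circ=R+O(\beta)$, we have $\langle G,H\rangle=O(\beta)$ and $\langle G,Z\rangle=-\beta^2\|R\|_0^2(1+O(\beta))$. By (15), $\sigma_\epsilon^2=(1+O(\beta))/I_0$.

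For the likelihood equations, replace $M$ by $H$ in the definition of $\lambda$ and in (15), and take $G=N$. We still have $\lambda=2\beta+O(\beta^3)$ and $Z=-\beta^2R+O(\beta^3)$. Now $V_2=Z/\|Z\|^2$, which again gives $\sigma_\epsilon^2=(1+O(\beta))/I_0$. $\diamond$

## 5 The limit of the algorithm, and some comments.

In the redundant cases, one might hope that the iteration selects the right point on the curve of fixed points. It does not.

**Proposition 5** *Consider either of the following situations:*

*i) the Ising chain, with any $\epsilon_*\in(0,1)$, and $\beta_*\ne0$ small enough (depending on $\epsilon_*$);*

*ii) the Gaussian model, with any $q_*>0$, and $\tau_*>0$ small enough (depending on $q_*$).*

*There are a neighborhood $\mathcal V$ of $\theta_*$ and a deterministic analytic map $\Lambda$ on $\mathcal V$ with these properties.*

*a) With probability tending to one, the EMG algorithm converges from every $\theta_0\in\mathcal V$. Its limit $\Lambda_D(\theta_0)$ tends to $\Lambda(\theta_0)$, uniformly on $\mathcal V$.*

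*b) For Lebesgue almost every $\theta_0\in\mathcal V$, the noise level in $\Lambda(\theta_0)$ differs from the true one.*

Write $\theta=(\alpha,\tau)\in\mathbf R^m\times\mathbf R$ in both cases, with $\tau$ the noise parameter. We first check three facts, the first two of which hold with probability tending to one.

1) The map $\eta_D$ is holomorphic on a fixed complex neighborhood of $\theta_*$. It converges uniformly there to a deterministic map $\eta$.

2) It has a holomorphic curve of fixed points $\alpha=\alpha_D(\tau)$, which converges to a curve through $\theta_*$.

3) The matrix $\eta'(\theta_*)$ has $m$ eigenvalues of modulus less than 1.

For the chain, the first equation in (2) reads

$$\tanh2\beta'=E_\theta\Big[\sum_s X_sv_s\Big|y\Big]\Big/E_\theta\Big[\sum_s|v_s|\,\Big|y\Big],$$

so 1) follows from lemma 2. Since $\langle M,H\rangle\ne0$, the implicit function theorem solves $E_\theta[M|y]=0$ for $\beta$. Proposition 2 a) and analytic continuation then give 2). By (16), the eigenvalues of $\eta'(\theta_*)$ are 1 and $1-\epsilon_*^4+O(\beta_*)$, which gives 3).

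For Gaussian fields, write $q'=q_0'(1-b)$ with $b\in\mathcal A$ and $b_0=0$. By (7), $b$ minimizes $\oint(1-b)^2J$, and $1/q_0'$ is the minimum. This is a nondegenerate least squares problem. Also

$$\tau'=\oint\Big(\frac{\tau^2q^2P}{(1+\tau q)^2}+\frac\tau{1+\tau q}\Big).$$

So 1) and 2) follow from the proof of proposition 3. These formulas also show that $\eta$ is analytic in $(\theta,\theta_*)$ up to and including $\tau=\tau_*=0$. At $\tau=0$ the function $J$ does not depend on $q$, and near it $\tau'=\tau+O(\tau^2)$. Hence, for $\tau_*=0$, the matrix $\eta'(\theta_*)$ has eigenvalue 0 with multiplicity $m$. Continuity gives 3) for small $\tau_*$.

Now use the coordinates $(z,\tau)$, with $z=\alpha-\alpha_D(\tau)$. Every point $(0,\tau)$ is fixed. The limiting Jacobian at $\theta_*$ is therefore block triangular, with diagonal blocks $B$ and 1. By 3), there is a norm in which $\|B\|<1$.

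By 1) and Cauchy's estimates, there are constants $\gamma<1$ and $K$, and a complex neighborhood of $\theta_*$, all independent of $D$, on which

$$|z'|\le\gamma|z|,\qquad|\tau'-\tau|\le K|z|$$

with probability tending to one. Orbits started in a smaller neighborhood stay in this one. They converge geometrically, at a rate independent of $D$, and the same is true for $\eta$.

Thus $\Lambda_D=\lim_k\eta_D^k$ and $\Lambda=\lim_k\eta^k$ are holomorphic. Since $\eta_D^k\to\eta^k$ for each $k$, we get $\Lambda_D\to\Lambda$ uniformly, which proves a).

Finally, $\Lambda$ is the identity on the limiting curve of fixed points, so its last coordinate is not constant. Take $\mathcal V$ to be a real ball. On a ball, the level sets of a nonconstant analytic function have measure zero. This proves b). $\diamond$

We close with three comments.

1) The damped and stochastic gradient variants suggested in [15] are designed to solve the same equations. Changing the solver cannot remove their redundancy, or change the variance of their root. Changing the equations can. By proposition 4 c), one equation that looks at second neighbors restores full efficiency as $\beta\to0$, and it needs no partition function. This is in the spirit of the moment estimators of Frigessi and Piccioni [6].

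2) On the square lattice, the odd functions of four neighbors that respect the lattice symmetries are spanned by $v$ and $e$. For any $\beta\ne0$, take such a function $g$ that is not proportional to $\sinh2\beta v$. Then $(S_g,N)$ and $(M,N)$ span the same space. So at every temperature, all these M-steps, combined with the usual noise update, lead to the same equations as EMG.

3) The loss comes from having to estimate the noise. If $\epsilon$ is known, $M=2H+O(\beta)$ shows that the EMG efficiency tends to 1 as $\beta\to0$. Our results therefore do not conflict with Figure 1 of [15], where the noise level is known. They also leave open whether Younes' two conditions hold at all temperatures for the Ising field in dimension $d\ge2$.
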